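# The Limits of Pooling in Additive Panel Models with Individual-Specific Nuisance Functions

Claude

*Autonomous unpublished manuscript*

We study a panel of $n$ individuals and $T$ periods with two-way fixed effects. The individuals share one regression curve, and each has its own additive functions of $d$ further regressors. We determine the minimax rate for the shared curve, up to a factor $(nT)^{o(1)}$, for all relative sizes of $n\ge 2$ and $T\ge 2$. We assume Hölder smoothness above one for the curve and at least one for the nuisance functions, strictly exogenous sub-Gaussian errors, and conditional regressor densities bounded away from zero and infinity. There are three regimes. Pooling first delivers the oracle rate. For $d\ge2$, the rate then stays constant over a polynomial range of $n$. Finally it improves again, but at a speed that suffers from the curse of dimensionality despite additivity. The lower bound holds for every admissible design if the nuisance functions may depend on the regressors, as fixed effects do. It also holds for deterministic nuisance functions if the regressor densities need not be smooth. The same rates apply to the curves of latent classes, provided that these are separated and $n$ is at most polynomial in $T$.

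**Key words:** Additive models; incidental parameters; latent classes; minimax rates; panel data.

**AMS 2010 subject classifications:** 62G08; 62G20; 62C20.

## 1 Introduction

A main reason to sort the individuals of a panel into classes is that the members of a class can be pooled. Vogt and Linton (2015) estimate latent classes of nonparametric regression curves in a model with one regressor and two-way fixed effects. They obtain the rate $(nT)^{-2/5}$ for the curve of a class with $n$ members, provided the cross-section grows no faster than $T$. In their Section 7.2, they propose an additive version of the model. There the classes concern only the regressor of interest, and each individual keeps its own response to the other regressors. They give no theory for this version.

The model is
$$Y_{it}=g_i(X_{it})+\sum_{j=1}^d m_{ij}(Z_{itj})+\alpha_i+\gamma_t+\varepsilon_{it},\qquad 1\le i\le n,\ 1\le t\le T, \tag{1.1}$$
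where $d\ge1$ and $g_i$ is the same function for all members of a class. Every new member brings $T$ observations, but also $d$ new unknown functions. This is the incidental parameter problem of Neyman and Scott (1948) with infinite-dimensional incidental parameters. We ask how much can be gained from pooling in this situation.

Consider first a single class, so that $g_i=g$ for all $i$. Let $g$ have Hölder smoothness $\beta>1$, where $\beta=\infty$ stands for the linear case $g(x)=bx$. Let the functions $m_{ij}$ have smoothness $s\ge1$. As the level of $g$ is absorbed by the fixed effects, our target is $\theta=g(x_1)-g(x_0)$ for given points $x_0\ne x_1$. Set $N=nT$ and $\kappa=2+1/\beta$. Under the conditions of Section 3.1, we show that the minimax rate is
$$r_{n,T}=\max\Big\{N^{-1/\kappa},\ \min\Big\{T^{-s},\ \big(nT^{2+d(s-1)}\big)^{-1/(\kappa+d)}\Big\}\Big\} \tag{1.2}$$
up to a factor $N^{o(1)}$. Its three regimes are as follows.

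| Regime | Class size | Rate | Case $s=\beta=2$ |
|---|---|---|---|
| Oracle | $n\le T^{s\kappa-1}$ | $(nT)^{-1/\kappa}$ | $(nT)^{-2/5}$ for $n\le T^4$ |
| Plateau | $T^{s\kappa-1}\le n\le T^{s\kappa+d-2}$ | $T^{-s}$ | $T^{-2}$ for $T^4\le n\le T^{d+3}$ |
| Matching | $n\ge T^{s\kappa+d-2}$ | $(nT^{2+d(s-1)})^{-1/(\kappa+d)}$ | $(nT^{d+2})^{-2/(2d+5)}$ for $n\ge T^{d+3}$ |

On the plateau, the number of individuals can be multiplied by $T^{d-1}$ without any change in the exponent of the rate. In the matching regime, the exponent of $n$ deteriorates with $d$ and does not depend on $s$.

The mechanism is geometric. An observation that is isolated in just one nuisance coordinate can be fitted by a small bump in that coordinate. Signals in $g$ of size well below $T^{-s}$ can therefore be hidden almost completely. They remain visible only in sets of observations whose members have close neighbours within the set in every coordinate. The dominant sets of this kind are pairs that nearly coincide in all $d$ coordinates. Each individual supplies about $T^{2-d}$ pairs at distance $1/T$ on average, and the plateau lasts until enough of them have accumulated.

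This differs sharply from the theory for a single sample. There, additivity removes the curse of dimensionality (Stone, 1985), and one component can be estimated as well as if the others were known (Linton, 1997; Horowitz et al., 2006). Formula (1.2) shows where both principles end in heterogeneous panels. Vogt and Linton (2020) refine the classification step in the model with one regressor. Zhao et al. (2016) and Wang et al. (2019) establish oracle properties for pooled partially linear models whose heterogeneous part is finite-dimensional. Bhattacharya et al. (2025) allow task-specific nuisance functions and derive upper bounds. To our knowledge, neither the oracle boundary for (1.1) nor the minimax rate beyond it was known.

The closest methodological work is Aronow and Lopatto (2026), who find the minimax exponent for variance estimation from one sample with a rough design density. We share several devices with them: close pairs with a slope correction, sparse neighbourhood graphs, cardinal polynomials, and a tilt of the prior that cancels the normalizing constant of the density. Priors that couple the design to the regression function appear in Robins et al. (2009), and matching of periods within individuals in Kyriazidou (1997). Our lower bound has two further ingredients. One is an additive interpolation scheme based on the peeling of random hypergraphs (cp. Molloy, 2005). The other converts the resulting design-dependent interpolant into a prior on deterministic functions and independent regressors, while keeping the errors Gaussian.

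Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Estimation

For $a\ge1$, let $\|f\|_{(a)}$ be the maximum of the sup-norms of $f,f',\dots,f^{(\lceil a\rceil-1)}$ on $[0,1]$ and the Hölder constant of $f^{(\lceil a\rceil-1)}$ with exponent $a-\lceil a\rceil+1$. For $\beta=\infty$, we admit only $g(x)=bx$ and set $\|g\|_{(\infty)}=|b|$. The Euclidean norm is denoted by $\|\cdot\|$. The indices $s$ and $\beta$ are taken as known.

### 2.1 Estimation of the curve of a given class

Let $w=(w_{it})$ be weights whose row and column sums are all zero. Such weights remove $\alpha_i$ and $\gamma_t$. The worst-case bias of $\sum_{i,t}w_{it}Y_{it}$ is
$$B(w)=\sup\Big|\sum_{i,t}w_{it}\Big(g(X_{it})+\sum_jm_{ij}(Z_{itj})\Big)-\big(g(x_1)-g(x_0)\big)\Big|,$$
where the supremum runs over $\|g\|_{(\beta)}\le1$ and $\|m_{ij}\|_{(s)}\le1$. Let $\widehat w$ minimize the strictly convex function $B(w)^2+\|w\|^2$, and define
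$$\widehat\theta=\sum_{i,t}\widehat w_{it}Y_{it},\qquad \widehat R=\big(B(\widehat w)^2+\|\widehat w\|^2\big)^{1/2}.$$
This is the minimax linear construction of Donoho (1994); see also Armstrong and Kolesár (2018). Our task is to find the size of $\widehat R$ and to show that no other method does substantially better.

### 2.2 Estimation of the classes

When the classes are latent, we compare individuals in pairs. For $i\neq i'$, let
$$\theta_{ii'}(x)=(g_i-g_{i'})(x)-(g_i-g_{i'})(0).$$
We estimate this quantity from the data of $i$ and $i'$ by the same construction, now taking the worst case over two separate curves $g_i$ and $g_{i'}$. Join $i$ and $i'$ if
$$\max_{1\le l\le T}|\widehat\theta_{ii'}(l/T)|\le T^{-1/4}.$$
The estimated classes are the connected components of this graph. We then apply Section 2.1 within each of them.

## 3 Asymptotics

### 3.1 Assumptions

Write $W_{it}=(X_{it},Z_{it})\in[0,1]^{d+1}$, and let $\mathcal W$ be the collection of all regressors.

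(C1) For some fixed ordering of the pairs $(i,t)$, the conditional density of $W_{it}$ given its predecessors lies in $[c_0,C_0]$, where $0<c_0<1<C_0$.

(C2) The curves $g_i$ are deterministic with $\|g_i\|_{(\beta)}\le1$, where $1<\beta\le\infty$. Moreover, $\|m_{ij}\|_{(s)}\le1$, where $s\ge1$. The effects $m_{ij}$, $\alpha_i$ and $\gamma_t$ may depend on $\mathcal W$ in any way.

(C3) For all $w\in\mathbb R^{n\times T}$, it holds that $\mathbb E[\exp(\sum_{i,t}w_{it}\varepsilon_{it})\mid\mathcal W]\le\exp(\|w\|^2/2)$.

These conditions permit nonstationarity, heteroskedasticity, and dependence across both individuals and time. The unit bounds in (C2) and (C3) only fix constants. The conditions are not nested with those of Vogt and Linton (2015). In particular, (C3) requires strict exogeneity, while (C1) requires no smoothness.

Limits are taken as $N\to\infty$ with $n,T\ge2$, so either dimension may stay fixed. They are uniform over all models that satisfy the stated conditions.

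### 3.2 Main results

The first three results concern a single class of size $n$.

**Theorem 3.1.** *Let (C1)–(C3) hold with $g_i=g$ for all $i$, and fix $\nu>0$.*

*(i) For all $n,T\ge2$ and $u>0$, $\ \mathbb P(|\widehat\theta-\theta|>(1+u)\widehat R)\le2e^{-u^2/2}$.*

*(ii) $\mathbb P(\widehat R\le N^{\nu}r_{n,T})\to1$.*

*(iii) If $n\le T^{s\kappa-1-\nu}$, then $\mathbb P(\widehat R\le CN^{-1/\kappa})\to1$ for some constant $C$.*

Part (i) yields confidence intervals that are valid in finite samples. The next theorem shows that (ii) cannot be improved by any power of $N$.

**Theorem 3.2.** *Fix $\nu>0$. Let $g_i=g$ and $\alpha_i=\gamma_t=0$, and let the errors be independent standard normal variables that are independent of $\mathcal W$. Let $\mathcal P$ be either of the following families of models satisfying (C2).*

*(a) The law of $\mathcal W$ is any given law satisfying (C1), and the functions $m_{ij}$ may depend on $\mathcal W$.*

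*(b) The functions $m_{ij}$ are deterministic. The vectors $W_{it}$ are independent with unknown densities $f_i$ such that $\max_i\|f_i-1\|_\infty\le N^{-\nu'}$, where $\nu'>0$ is a sufficiently small constant.*

*Then, with the infimum taken over all estimators,*
$$\liminf_{N\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mathcal P}\ \mathbb P\big(|\widetilde\theta-\theta|\ge N^{-\nu}r_{n,T}\big)\ge\tfrac12 .$$
*The same statement holds with $cN^{-1/\kappa}$ in place of $N^{-\nu}r_{n,T}$ and $\frac14$ in place of $\frac12$, for some $c>0$.*

Part (a) applies, for example, to independent uniform regressors. Part (b) shows that dependence of the nuisance functions on the realized regressors is not needed. A vanishingly small unknown perturbation of the uniform design has the same effect.

**Corollary 3.3.** *Under (C1)–(C3) with a single class, the oracle rate $N^{-1/\kappa}$ is attainable if $n\le T^{s\kappa-1-\nu}$ for some $\nu>0$. It is unattainable, in both families of Theorem 3.2, if $n\ge T^{s\kappa-1+\nu}$. For a common slope, the boundary for $\sqrt{nT}$-consistency is thus $n=T^{2s-1}$.*

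Indeed, $n\ge T^{s\kappa-1+\nu}$ implies that $T^{-s}$ exceeds $N^{-1/\kappa}$ by a power of $N$. The same then holds for the last term in (1.2), because $1+d(s-1)\le ds$.

We finally return to latent classes $G_1,\dots,G_{K_0}$. Their number is unknown and may grow.

**Theorem 3.4.** *Let (C1)–(C3) hold and let $n\le T^{C_1}$ for some constant $C_1$. Suppose that $\sup_x|\theta_{ii'}(x)|\ge2T^{-1/4}$ whenever $i$ and $i'$ belong to different classes. Then the procedure of Section 2.2 recovers all classes with probability tending to one. For any given class of size $n_k\ge2$ and any $\nu>0$, the resulting estimator of its contrast $\theta$ has error $O_p((n_kT)^{\nu}r_{n_k,T})$. The error is $O_p((n_kT)^{-1/\kappa})$ if $n_k\le T^{s\kappa-1-\nu}$.*

Since Theorem 3.2 treats the class as known, it shows that these exponents are optimal as well.

## 4 Extensions

### 4.1 Non-additive nuisance functions

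For fixed $T$, we have $r_{n,T}\asymp n^{-1/(\kappa+d)}$. In this case, the proof of Theorem 3.1(ii) uses only that $z\mapsto\sum_jm_{ij}(z_j)$ is Lipschitz. With $B(w)$ redefined accordingly, the result therefore holds for arbitrary functions $m_i(z)$ with a bounded Lipschitz constant. By Theorem 3.2, neither additivity nor higher smoothness of the nuisance functions improves the minimax exponent in short panels.

### 4.2 Open cases

We do not determine the factor $N^{o(1)}$ in the plateau and matching regimes or at the oracle boundary. Nor does the lower bound cover the submodel in which the nuisance functions are deterministic and the regressor densities are also smooth. Theorem 3.1 applies there, but faster rates may be possible.

## Appendix A

The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the model and on $\nu$ and $\delta$. Throughout, $N$ is sufficiently large, and "with high probability" means with probability tending to one. For $\beta=\infty$, approximation errors of the form $h^\beta$ are read as zero. Auxiliary lemmas are collected in Appendix B.

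### Proof of Theorem 3.1

Part (i) follows from $|\widehat\theta-\theta|\le B(\widehat w)+|\sum\widehat w_{it}\varepsilon_{it}|$ and (C3).

For a parameter $\xi=(g,(m_{ij}),(\alpha_i),(\gamma_t))$, let $\mu=\mu(\xi)$ be the right-hand side of (1.1) without the errors. Let $p(\xi)$ be the largest of the Hölder norms in (C2). Call $\xi$ *admissible* if $p(\xi)\le1$ and $\|\mu\|\le1$. Let $\omega$ be the supremum of $|\theta|$ over admissible $\xi$. Then
$$\widehat R\le\sqrt2\,\omega. \tag{A.1}$$
To see this, note that $|\theta|\le\omega\max\{p(\xi),\|\mu(\xi)\|\}$ for all $\xi$ by homogeneity. Apply the Hahn–Banach theorem to the subspace of pairs $(\xi,\mu(\xi))$. It gives $\theta=\ell(\xi)+\langle w,\mu(\xi)\rangle$ with $|\ell|\le\omega p$ and $\|w\|\le\omega$. Since $p$ and $\theta$ vanish on pure fixed effects, $w$ has zero row and column sums. Moreover, $B(w)\le\omega$, which proves (A.1).

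Fix $\delta\in(0,1/2)$. We show that, with high probability,
$$\omega\le C\big(N^{-1/\kappa}+N^{s\delta}T^{-s}\big), \tag{A.2}$$
$$\omega\le CN^{s\delta}r_{n,T}\quad\text{if } n\ge T^{s\kappa+d-2}. \tag{A.3}$$
Choosing $\delta$ small then yields (ii) and (iii). □

Both proofs use a standard splitting of the regressor law. By (C1), we may generate the $W_{it}$ in their order as follows. With probability $c_0$, independently of the past, $W_{it}$ is *fresh*, meaning that it is a new uniform draw. Otherwise it is drawn from the remaining part of its conditional density. Since $\omega$ depends only on $\mathcal W$, this construction does not change its law.

**Proof of (A.2).** If $T<N^\delta$, the claim is trivial because $|\theta|\le2$. Otherwise, set
$$\eta=1/\lfloor TN^{-\delta}\rfloor,\qquad h=1/\lceil N^{1/(2\beta+1)}\rceil .$$
For $i\le n'=\lfloor n/2\rfloor$, form the differences $\mu_{2i-1,t}-\mu_{2i,t}$. They are free of time effects and have Euclidean norm at most $\sqrt2$. Retain the pairs $(i,t)$ for which both observations are fresh.

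Replace $g$ by its piecewise Taylor polynomial on bins of length $h$, and each $m_{ij}$ by its piecewise Taylor polynomial on bins of length $\eta$. Up to an error $O(h^\beta+\eta^s)$, the differences are then the values of a function $v$ in the space of Lemma B.1. The two $X$-coordinates are common and the $2d$ others are specific. The lemma gives $v=v'+v''$ with
$$\|v'\|_\infty\le C(h^\beta+\eta^s),\qquad\|v''\|_*\le C. \tag{A.4}$$
Each centred component of $v'$ obeys the same sup-norm bound, as one sees by integrating out the other coordinates. The common components of $v''$ have $L_2$-norm at most $CN^{-1/2}$, and hence sup-norm at most $C(Nh)^{-1/2}$. Thus $|\theta|\le C(h^\beta+\eta^s+(Nh)^{-1/2})$, which is (A.2). □

**Proof of (A.3).** Write $r=r_{n,T}$. In the present regime,
$$N^{-1/\kappa}\le r\le T^{-s},\qquad nT^{2+d(s-1)}r^{\kappa+d}=1 .$$

*Step 1: local slopes.* Suppose that $T\ge N^\delta$. For $i\le2n'$ and a bin $I$ of length $\eta$, let $e_{ijI}$ be the sup-norm on $I$ of the component of $v''$ that corresponds to $m_{ij}$. By (A.4), $\sum e_{ijI}^2\le C/(T\eta)\le C$.

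On $I$, the Taylor polynomial of $m_{ij}$ is within $C\eta^s+e_{ijI}$ of a constant. The Taylor remainder has Lipschitz constant at most $C\eta^{s-1}$. By the equivalence of norms on polynomials of bounded degree,
$$\operatorname{Lip}_I(m_{ij})\le C\big(\eta^{s-1}+e_{ijI}/\eta\big),\qquad\sum_{i,j,I}e_{ijI}^2\le C. \tag{A.5}$$
If $T<N^\delta$, then (A.5) holds trivially with $\eta=1$ and $e_{ijI}=0$. In both cases, $1/T\le\eta\le2N^\delta/T$. By Chernoff's inequality, with high probability no bin $(i,j,I)$ contains more than $4N^\delta$ fresh observations.

*Step 2: matched pairs.* Choose $\rho\in[rT^{s-1}/2,\,rT^{s-1}]$ such that $\eta/\rho$ is an integer. Note that $\rho\le1/T$. Divide $[0,1]^d$ into cubes of side $\rho$.

Let $J_*$ be the open middle third of the segment between $x_0$ and $x_1$, and set $\bar h=|J_*|/\lceil r^{-1/\beta}\rceil$. Fix $x\in\{x_0,x_1\}$ and an interval $J\subset[0,1]$ of length $\bar h$ that contains $x$. Then $J$ and $J_*$ are disjoint.

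Call a cube *usable* for individual $i\le2n'$ if it contains exactly two fresh vectors $Z_{it}$, one with $X_{it}\in J$ and one with $X_{it}\in J_*$. This has probability
$$T(T-1)(c_0\rho^d)^2\,\bar h\,|J_*|\,(1-c_0\rho^d)^{T-2}.$$
The total number $n_*$ of usable cubes therefore satisfies $\mathbb En_*\asymp nT^2\rho^d\bar h\asymp r^{-2}$.

For two cubes of the same individual, the probability that both are usable is at most $(1-c_0\rho^d)^{-4}\le1+C/T$ times the product of their probabilities. Hence $\operatorname{Var}n_*\le\mathbb En_*+C(\mathbb En_*)^2/N$, and $n_*\asymp r^{-2}$ with high probability.

Condition on which observations are fresh, on their $Z$-values, and on the set of usable cubes. For the $l$-th usable cube, let $t_l<t_l'$ be the two periods, and let $X_l\in J$ and $X_l'\in J_*$ be the two regressor values. Put $\sigma_l=1$ if $X_l$ belongs to period $t_l$, and $\sigma_l=-1$ otherwise. The triples $(\sigma_l,X_l,X_l')$ are independent and uniform on $\{\pm1\}\times J\times J_*$.

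*Step 3: removing the time effects.* Let $\Phi$ consist of the functions $\phi(y,y')=P(y)-P_*(y')$. Here $P$ is a polynomial on $J$, and $P_*$ is piecewise polynomial on bins of length $\bar h$ in $J_*$. Both have a fixed, sufficiently large degree. Let $\|\cdot\|_2$ refer to the uniform law on $J\times J_*$. An orthonormal basis $(\phi_k)$ of $\Phi$ has at most $C/\bar h$ elements and satisfies $\sum_k\phi_k^2\le C/\bar h$.

The empirical Gram matrix of this basis has expected squared Frobenius distance at most $C/(\bar h^2n_*)\le Cr^{2-2/\beta}=o(1)$ from the identity. Next, let $Q$ be the orthogonal projection onto the space of vectors $(\gamma_{t_l}-\gamma_{t_l'})_l$, which has dimension at most $T$. Since the signs are independent and centred, and $Tr\le1$,
$$\frac1{n_*}\sum_k\mathbb E\big\|Q\big(\sigma_l\phi_k(X_l,X_l')\big)_l\big\|^2\le\frac{CT}{\bar hn_*}\le Cr^{1-1/\beta}=o(1).$$
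With high probability, therefore, all $\phi\in\Phi$ and all $\gamma$ satisfy
$$\sum_l\big(\sigma_l\phi(X_l,X_l')+\gamma_{t_l}-\gamma_{t_l'}\big)^2\ge\frac{n_*}4\|\phi\|_2^2. \tag{A.6}$$

Now let $\xi$ be admissible, and let $P$ and $P_*$ be the Taylor approximations of $g$. The term in brackets in (A.6) equals the difference of $\mu$ within the $l$-th pair plus a remainder $\Delta_l$. By Step 1,
$$\sum_l\Delta_l^2\le Cn_*(\bar h^\beta+\rho\eta^{s-1})^2+CN^\delta\le CN^{2s\delta}.$$
The pairs are disjoint and $\|\mu\|\le1$. Hence (A.6) gives $\|\phi\|_2\le CN^{s\delta}r$.

Averaging over $y'$ and using the equivalence of norms on polynomials, we obtain
$$\Big|g(x)-\frac1{|J_*|}\int_{J_*}g\Big|\le CN^{s\delta}r .$$
Applying this with $x=x_0$ and $x=x_1$ proves (A.3). □

### Proof of Theorem 3.2

For small $a>0$, there is a curve $g_a$ with
$$\|g_a\|_{(\beta)}\le1,\qquad\|g_a\|_\infty\le a,\qquad|g_a(x_1)-g_a(x_0)|\ge ca,$$
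whose support has length at most $Ca^{1/\beta}$. For $\beta<\infty$, take a rescaled smooth bump at $x_1$. For $\beta=\infty$, take $g_a(x)=ax$.

We use Le Cam's method. If two mixtures of models with curves $0$ and $g_a$ have total variation distance $\Delta$, then every estimator errs by at least $ca/2$ with probability at least $(1-\Delta)/2$ in one of these models. We also use that a shift by a vector $y$ moves any mixture of normal laws with identity covariance by at most $\|y\|$ in total variation.

Taking $m_{ij}=0$, and the uniform design in case (b), gives $\Delta^2\le CNa^\kappa$. This proves the last assertion of the theorem and covers the first term in (1.2). Since $\nu$ is arbitrary, it remains to achieve $\Delta=o(1)$ for $g=g_a$ with
$$a=N^{-\nu}r_*,\qquad r_*=\min\big\{T^{-s},(nT^{2+d(s-1)})^{-1/(\kappa+d)}\big\}.$$
Set
$$\delta=\frac\nu{s+3},\qquad L=\lceil2/\delta\rceil+1,\qquad\eta=\frac{N^{-\delta}}T,\qquad\vartheta=r_*T^s .$$
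Then $N^{-C}\le\vartheta\le1$ and $a/\vartheta=N^{-3\delta}\eta^s$.

Let $[y]=\lfloor y/\eta\rfloor$ be the cell of $y\in[0,1]$. Two observations of the same individual are *near* if their cells differ by at most $20$ in some $Z$-coordinate. Let $E_i$ be the event that every connected component of this relation for individual $i$ has at most $L$ elements. Put $E=\bigcap_iE_i$.

Below we construct, on $E_i$, an additive function $m_i^*(z)=\sum_jm^*_{ij}(z_j)$ from the regressors of individual $i$. It satisfies $\|m_{ij}^*\|_{(s)}\le1$ and has the following two properties.

First, if any $L+1$ or fewer observations of an individual have a joint density bounded by $C$, then
$$\mathbb P(E^c)=o(1),\qquad\mathbb E\Big[1_E\sum_{i,t}\big(g(X_{it})-m_i^*(Z_{it})\big)^2\Big]=o(1). \tag{A.7}$$

Second, there are random functions $F$ on $[0,1]^{d+1}$ and $M(z)=\sum_jM_j(z_j)$, whose joint law does not depend on the regressors, such that
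$$\|F-1\|_\infty\le N^{-\delta/(2L)},\qquad\|M_j^{(q)}\|_\infty\le N^{-\delta}\eta^{s-q}\quad(0\le q\le\lceil s\rceil).$$
For every configuration of regressors in $E_i$ and every $t$, they satisfy
$$\left|\frac{\mathbb E_0\big[M(Z_{it})\prod_{u=1}^TF(W_{iu})\big]}{\mathbb E_0\big[\prod_{u=1}^TF(W_{iu})\big]}-m_i^*(Z_{it})\right|\le\frac1N. \tag{A.8}$$
Here $\mathbb E_0$ averages over $(F,M)$ with the regressors held fixed. We use repeatedly that the bounds $\|f^{(q)}\|_\infty\le b\eta^{s-q}$ for $0\le q\le\lceil s\rceil$ imply $\|f\|_{(s)}\le Cb$.

*Case (a).* Compare the zero model with the model that has curve $g$ and nuisance functions $-1_{E_i}m^*_{ij}$. Condition (C1) implies the density bound needed for (A.7). Conditioning on $\mathcal W$ then gives $\Delta=o(1)$.

*Case (b).* Choose $b^0,b^1\in\mathbb R^L$ such that
$$\sum_l(b_l^1-b_l^0)=1,\qquad\sum_l(b^1_l)^q=\sum_l(b^0_l)^q\quad(2\le q\le L). \tag{A.9}$$
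Such vectors exist. The map from $\mathbb R^L$ to the first $L$ power sums has a nonsingular Jacobian at $(1,\dots,L)$. We can therefore change the first power sum slightly while keeping the others fixed, and then rescale both vectors.

Take $L$ independent copies $(F^l,M^l)$ of $(F,M)$ and put $\bar F=\prod_lF^l$. As a prior, use their joint law reweighted in proportion to $(\int\bar F)^T$. Draw from this prior independently for each individual. Under hypothesis $H\in\{0,1\}$, let

- the curve be $Hg$;
- the regressor density be $f_i=\bar F/\int\bar F$;
- the nuisance function be $-\sum_lb_l^HM^l$.

Each draw is a model in family (b), with $\nu'=\delta/(3L)$. The marginal law of $\mathcal W$ is the same under both hypotheses, and (A.7) applies to it.

Given $\mathcal W$, the posterior for individual $i$ is the original law of the $L$ copies reweighted by $\prod_t\bar F(W_{it})$. This weight factorizes, so the copies remain independent and identically distributed. Let $\bar m_i\in\mathbb R^T$ be the posterior mean of $(M^1(Z_{it}))_t$. Its entries are the ratios in (A.8).

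Define $V_i^H=(\sum_lb_l^HM^l(Z_{it}))_t$. The posterior cumulants of order $q$ of $V_i^H$ are those of one copy multiplied by $\sum_l(b_l^H)^q$. By (A.9), the vectors $V_i^1-\bar m_i$ and $V_i^0$ therefore have the same moments up to order $L$. Both have norm at most $C\sqrt T N^{-\delta}\eta^s\le CN^{-\delta}$.

Under the two hypotheses, the responses of individual $i$ are
$$-V_i^0+\varepsilon_i\qquad\text{and}\qquad\big((g(X_{it}))_t-\bar m_i\big)-(V_i^1-\bar m_i)+\varepsilon_i .$$
By Lemma B.3 and (A.8), their conditional laws for the whole panel differ on $E$ by at most
$$CnN^{-\delta(L+1)}+\Big(\sum_{i,t}\big(g(X_{it})-m_i^*(Z_{it})\big)^2\Big)^{1/2}+N^{-1/2}$$
in total variation. Now (A.7) gives $\Delta=o(1)$. □

**Construction of $m_i^*$.** We drop the index $i$. Call two distinct observations *$j$-adjacent* if their cells in coordinate $j$ differ by at most one. Call them *adjacent* if this holds for some $j$. Let $S$ be a connected component of the adjacency graph, so that $|S|\le L$ on $E_i$.

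Repeatedly remove from $S$ an observation $t$ that, for some coordinate $j(t)$, is not $j(t)$-adjacent to any remaining observation. We break ties by a fixed rule based on an enumeration of $S$. What remains is the *core* $S^\circ$. It is the largest subset of $S$ in which every member has a $j$-adjacent member for every $j$. It may be empty, and it does not depend on the enumeration.

Fix a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. For a removed observation $t$, set
$$\ell_t(z)=\psi\big((z_{j(t)}-Z_{tj(t)})/\eta\big).$$
This function equals one at $Z_t$. It vanishes at all observations outside $S$, in the core, or removed after $t$.

For $t\in S^\circ$, let $\mathcal N_{tj}$ be the set of core members that are $j$-adjacent to $t$. For $u\in\mathcal N_{tj}$, put $D_{tuj}=(Z_{tj}-Z_{uj})/\eta\in(-2,2)$. Fix a smooth $\chi\ge0$, supported in $\{1\le|y|\le4\}$, with $\sum_{l\ge0}\chi(2^ly)=1$ for $0<|y|\le2$. Define
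$$\pi_{tj}=\sum_{(l_u)}\ \prod_{u\in\mathcal N_{tj}}\chi(2^{l_u}D_{tuj})\in[0,1],$$
where the sum runs over nonnegative integers $l_u$ with $\prod_u2^{l_u}\le1/\vartheta$. By the support of $\chi$,
$$\pi_{tj}>0\ \Rightarrow\ \prod_u\Big(1+\frac1{|D_{tuj}|}\Big)\le\frac{2^L}\vartheta,\qquad\pi_{tj}<1\ \Rightarrow\ \prod_u|D_{tuj}|\le4^L\vartheta. \tag{A.10}$$
With $\zeta_j=(z_j-Z_{tj})/\eta$, set
$$\ell_t(z)=\sum_{j=1}^d\Big(\pi_{tj}\prod_{j'<j}(1-\pi_{tj'})\Big)\,\psi(\zeta_j)\prod_{u\in\mathcal N_{tj}}\Big(1+\frac{\zeta_j}{D_{tuj}}\Big),$$
where terms with $\pi_{tj}=0$ are omitted. This function equals $1-\prod_j(1-\pi_{tj})$ at $Z_t$. It vanishes at the other core members and at all observations outside $S$.

Start from $\Psi=\sum_{t\in S^\circ}g(X_t)\ell_t$. Go through the removed observations in reverse order of removal, each time replacing $\Psi$ by $\Psi+(g(X_t)-\Psi(Z_t))\ell_t$. The final function vanishes at all observations outside $S$ and satisfies
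$$g(X_t)-\Psi(Z_t)=\begin{cases}g(X_t)\prod_j(1-\pi_{tj})&\text{if }t\in S^\circ,\\0&\text{if }t\in S\setminus S^\circ.\end{cases} \tag{A.11}$$
It is a sum of boundedly many terms of the form
$$\pm\,g(X_{t_0})\,\ell_{t_0}(Z_{t_1})\,\ell_{t_1}(Z_{t_2})\cdots\ell_{t_k}(z), \tag{A.12}$$
where the indices are distinct and only $t_0$ can lie in the core.

We define $m^*$ by averaging $\Psi$ over all enumerations of $S$ and summing over the components $S$. Then (A.11) holds with $m^*$ in place of $\Psi$. On $E_i$, at most $L$ observations lie within distance $\eta$ of a given point in a given coordinate. By (A.10) and (A.12), the $q$-th derivative of each component of $m^*$ is thus bounded by $C(a/\vartheta)\eta^{-q}=CN^{-3\delta}\eta^{s-q}$. Hence its Hölder norm is at most one.

**Proof of (A.7).** If $E_i$ fails, some $L+1$ observations are joined by a tree of near pairs. Therefore
$$\mathbb P(E^c)\le CnT^{L+1}\eta^L=CN^{1-\delta L}=o(1).$$

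A nonzero residual at $t$ requires that $X_t$ lies in the support of $g$ and that $t$ lies in a core of some size $p\in\{2,\dots,L\}$. By (A.10) and (A.11), it also requires $\prod_u|D_{tuj}|\le4^L\vartheta$ for every $j$.

Fix the $p$ periods and the $j$-adjacency graphs on them. For each $j$, choose a spanning forest that contains all edges at $t$, and let $e_j$ be its number of edges. As no vertex is isolated, $e_j\ge p/2$. If $d=1$, a nonempty core is the whole component, so that $e_1=p-1$.

Use the edge differences and one root for each tree as coordinates. The possible values of the $j$-th coordinates then have Lebesgue measure at most $C\eta^{e_j}\vartheta(\log N)^L$. Here we use that $\{y\in[-2,2]^k:\prod|y_l|\le4^L\vartheta\}$ has volume at most $C\vartheta(1+\log(1/\vartheta))^{k-1}$.

There are at most $T^p$ choices of periods, and $T^p\eta^{\sum_je_j}\le T^{2-d}$ both for $d=1$ and for $d\ge2$. The expectation in (A.7) is therefore at most
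$$Cn\,a^{2+1/\beta}\,T^{2-d}\vartheta^d(\log N)^{dL}=CN^{-\nu\kappa}\,nT^{2+d(s-1)}r_*^{\kappa+d}(\log N)^{dL}=o(1).\qquad\square$$

**Proof of (A.8).** We expand $m^*$ into simple sums over tuples of observations and then realize each sum through posterior means.

*Step 1: diagrams.* A function $K$ on $[0,1]^2$ is a *link* if $K(y,y')=\mathbb E_0[A(y)B(y')]$ for centred random functions with $|A|,|B|\le1$ that are local in the following sense. There are independent random seeds, one for each integer $k$, such that $A(y)$ and $B(y)$ depend only on the seeds with $|k-[y]|\le10$. The link is *smooth* if, in addition, $|A^{(q)}|\le\eta^{-q}$ for $q\le\lceil s\rceil$.

A *diagram* of order $p$ is a function
$$\mathcal D(z)=\sum_{t_1,\dots,t_p\text{ distinct}}\frac{g(X_{t_1})}a\,K_0(z_j,Z_{t_{v_0}j})\prod_eK_e(Z_{t_{v_e}j_e},Z_{t_{v_e'}j_e}).$$
Here $K_0$ is a smooth link and the $K_e$ are links. The edges $\{v_e,v_e'\}$ form a connected multigraph without loops on $\{1,\dots,p\}$. We claim that, on $E_i$,
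$$m^*=\sum_{\mathcal D}c_{\mathcal D}\mathcal D,\qquad|c_{\mathcal D}|\le Ca/\vartheta, \tag{A.13}$$
where the sum has at most $(\log N)^C$ terms of order at most $L$. The coefficients, graphs and links do not depend on the regressors.

To prove this, let $S$ be a connected set of observations. Inclusion–exclusion gives
$$1(S\text{ is a component})=\sum_{U\subset S^c}(-1)^{|U|}\,1(\text{each }u\in U\text{ is adjacent to a member of }S).$$
On $E_i$, only terms with $|S\cup U|\le L$ are nonzero. We write the sums over $S$ and $U$ as sums over tuples of distinct periods. This also accounts for the average over enumerations.

Split each term according to the $j$-adjacency graphs on $S\cup U$. The indicator of a given pattern is a product of adjacency indicators and their complements, and the former make up a connected graph. After the complements are expanded, Lemma B.2 shows that each resulting product is a bounded multiple of a product of links along a connected multigraph.

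Given the pattern, the core and the order of removal are fixed. Expand (A.12), using the definitions of $\pi_{tj}$ and $\ell_t$. This produces at most $(\log N)^C$ products. Apart from $g(X_{t_0})$, their factors are the functions $\psi(y)y^q$, $\chi(2^ly)$ and $\chi(2^ly)/y$, evaluated at coordinate differences divided by $\eta$. Exactly one factor involves $z$, and it is of the first type. Factors of the third type arise only from one summand of $\ell_{t_0}$, so their indices satisfy $\prod2^{l}\le1/\vartheta$. Lemma B.2 now gives (A.13).

*Step 2: one diagram.* Represent the links of $\mathcal D$ by independent pairs $(A_e,B_e)$, including $e=0$. For each vertex $v$, let $U_v(x,z)$ be the product of the following factors:

- $A_e(z_{j_e})$ for all edges with $v_e=v$, and $B_e(z_{j_e})$ for all edges with $v_e'=v$;
- $B_0(z_j)$ if $v=v_0$;
- $g(x)/a$ if $v=1$.

For $\lambda\in\mathbb C^p$, put $F_\lambda=1+\sum_v\lambda_vU_v$ and
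$$R_t(\lambda)=\frac{\mathbb E_0[A_0(Z_{tj})\prod_uF_\lambda(W_u)]}{\mathbb E_0[\prod_uF_\lambda(W_u)]}.$$
Observations that are not near each other use disjoint seeds. On $E_i$, all but at most $L$ factors thus cancel from this ratio. Since $|U_v|\le1$, the function $R_t$ is analytic and bounded by $C$ on a polydisc of fixed radius $c$.

For $\mathcal A\subset\{1,\dots,p\}$, the coefficient of $\prod_{v\in\mathcal A}\lambda_v$ in the numerator is
$$\sum_{(t_v)_{v\in\mathcal A}\text{ distinct}}\mathbb E_0\Big[A_0(Z_{tj})\prod_{v\in\mathcal A}U_v(W_{t_v})\Big].$$
If $\mathcal A$ is a proper subset, connectedness implies that some pair $(A_e,B_e)$, possibly with $e=0$, contributes exactly one factor. This factor is centred and independent of the others, so the coefficient vanishes. For the full set, the coefficient is $\mathcal D(Z_t)$. The denominator equals one at $\lambda=0$. Consequently, the Taylor coefficient of $\lambda_1\cdots\lambda_p$ in $R_t$ is $\mathcal D(Z_t)$.

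Put $\tau=N^{-\delta/L}$, and fix an integer $Q$ with $\tau^{Q+1-L}\le N^{-2}$. Choose constants $d_0,\dots,d_Q$ such that $\sum_qd_qq^k=1(k=1)$ for $0\le k\le Q$. Taylor's theorem gives
$$\sum_{\mathbf q\in\{0,\dots,Q\}^p}\tau^{-p}d_{q_1}\cdots d_{q_p}\,R_t(\tau\mathbf q)=\mathcal D(Z_t)+O(N^{-2}). \tag{A.14}$$

*Step 3: all diagrams.* For each pair $(\mathcal D,\mathbf q)$, take an independent copy of the construction in Step 2. Define
$$F=\prod_{(\mathcal D,\mathbf q)}F^{\mathcal D,\mathbf q}_{\tau\mathbf q},\qquad M(z)=\sum_{(\mathcal D,\mathbf q)}c_{\mathcal D}\,\tau^{-p}d_{q_1}\cdots d_{q_p}\,A_0^{\mathcal D,\mathbf q}(z_j),$$
where $p$ and $j$ are those of $\mathcal D$. There are at most $(\log N)^C$ pairs, and $\tau^{-p}\le N^\delta$. Hence
$$\|F-1\|_\infty\le\tau(\log N)^C,\qquad\|M_j^{(q)}\|_\infty\le N^{-2\delta}(\log N)^C\eta^{s-q},$$
which implies the required bounds.

The copies remain independent after reweighting by $\prod_uF(W_u)$. The ratio in (A.8) is therefore the sum over $\mathcal D$ of $c_{\mathcal D}$ times the left-hand side of (A.14). Together with (A.13), this proves (A.8). □

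### Proof of Theorem 3.4

Fix $i\ne i'$ and take the difference of their two equations. Apply Lemma B.1 with one unit, with $N=2T$ and $\eta=1/\lceil T^{1/3}\rceil$, and with all $2d+2$ coordinates specific. All functions involved are Lipschitz. As in the proof of (A.2), every admissible parameter satisfies
$$\sup_x|\theta_{ii'}(x)|\le C\big(\eta+(T\eta)^{-1/2}\big)\le CT^{-1/3},$$
outside an event of probability at most $C\exp(-T^c)$.

The arguments for (A.1) and Theorem 3.1(i) apply unchanged. We take $u=\log T$ and use a union bound over the at most $n^2T$ estimators. With high probability, all of them have error at most $CT^{-1/3}\log T$. Restricting $x$ to the grid changes $\sup_x|\theta_{ii'}(x)|$ by at most $2/T$. Thus two individuals are joined exactly when they belong to the same class.

On this event, the final estimator coincides with the one based on the true class. Conditions (C1)–(C3) are inherited by any fixed subset of individuals, so Theorem 3.1 completes the proof. □

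## Appendix B

The first lemma is a sup-norm stability result for least squares, in the spirit of Huang (2003).

Let $n'T\le N$. Each pair $(i,t)$ with $i\le n'$ and $t\le T$ belongs to a set $\mathcal F$ independently with probability $\pi=c_0^2$. The vectors $U_{it}\in[0,1]^{2d+2}$ are independent, uniform and independent of $\mathcal F$. The coordinates are divided into *common* and *specific* ones. Let $\mathcal V$ be the space of functions
$$v(i,u)=a_i+\sum_{j\text{ common}}P_j(u_j)+\sum_{j\text{ specific}}P_{ij}(u_j).$$
Here $P_j$ and $P_{ij}$ are piecewise polynomials of a fixed maximal degree with integral zero, on bins of length $h$ and $\eta$ respectively. We equip $\mathcal V$ with the norm $\|v\|_*^2=T\sum_i\int v(i,u)^2du$, for which the components are orthogonal.

**Lemma B.1.** *Suppose that $T\eta\ge N^\delta$ and, if there are common coordinates, that $n'Th\ge N^\delta$. With probability at least $1-C\exp(-N^c)$, the following holds. Whenever $v\in\mathcal V$ satisfies $v(i,U_{it})=b_{it}+e_{it}$ on $\mathcal F$, there are $v',v''\in\mathcal V$ with*
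$$v=v'+v'',\qquad\|v'\|_\infty\le C\max|b_{it}|,\qquad\|v''\|_*\le C\|e\|.$$

**Proof.** Let $k_h$ be the reproducing kernel of the piecewise polynomials on bins of length $h$. It is bounded by $C/h$ and vanishes unless both arguments lie in the same bin. The reproducing kernel of $\mathcal V$ is
$$\Pi((i,u),(i',u'))=\frac{1(i=i')}T\Big(1+\sum_{j\text{ specific}}\big(k_\eta(u_j,u_j')-1\big)\Big)+\frac1{n'T}\sum_{j\text{ common}}\big(k_h(u_j,u_j')-1\big).$$
Its diagonal is at most $CN^{-\delta}$. For $y\in\mathbb R^{\mathcal F}$ and $v\in\mathcal V$, define
$$\mathsf Ay=\pi^{-1}\sum_{\mathcal F}y_{it}\,\Pi(\cdot,(i,U_{it})),\qquad\Gamma v=\mathsf A\big(v(i,U_{it})\big)_{\mathcal F}.$$
The operator $\Gamma$ has mean $I$. It is a sum of independent positive semidefinite operators of norm at most $CN^{-\delta}$, on a space of dimension at most $CN$.

For such a sum in dimension $D$, with summands of norm at most $b$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
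$$\mathbb P(\|\Gamma-I\|>x)\le2D\exp(-x^2/(3b)),\qquad0<x<1 .$$
Thus $\|\Gamma-I\|\le N^{-\delta/4}$ with the required probability. By the scalar Chernoff inequality, we may also assume that each specific bin of each unit contains at most $2T\eta$ points of $\mathcal F$, and each common bin at most $2n'Th$. The formula for $\Pi$ then yields $\|\mathsf Ay\|_\infty\le C\max|y_{it}|$. In particular, $\Gamma$ is bounded in the sup-norm.

Set $v'=\Gamma^{-1}\mathsf Ab$ and $v''=\Gamma^{-1}\mathsf Ae$, so that $v=v'+v''$. Since $\mathsf A\mathsf A^*=\Gamma/\pi$, we have $\|v''\|_*\le C\|e\|$. For a fixed integer $Q\ge2/\delta$, write
$$\Gamma^{-1}=\sum_{q<Q}(I-\Gamma)^q+(I-\Gamma)^Q\Gamma^{-1}.$$
The sum is bounded in the sup-norm. On $\mathcal V$, we have $c\|v\|_\infty\le\|v\|_*\le N^{1/2}\|v\|_\infty$. The last operator therefore has sup-norm at most $CN^{1/2-Q\delta/4}\le C$. This gives the bound on $v'$. □

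**Lemma B.2.** *The indicator $1(|[y]-[y']|\le1)$ is three times a link. Evaluated at $x=(y-y')/\eta$, the function $\psi(x)x^q$ with $q\le L$ is a bounded multiple of a smooth link. For $l\ge0$, the functions $\chi(2^lx)$ and $\chi(2^lx)/x$ are multiples of links, with factors at most $C$ and $C2^l$ respectively.*

**Proof.** For the indicator, take independent random signs $\sigma_k$ and put
$$A(y)=(\sigma_{[y]-1}+\sigma_{[y]}+\sigma_{[y]+1})/3,\qquad B(y')=\sigma_{[y']}.$$

Next, let $G(x)=\int\widehat G(\xi)e^{\mathrm i\xi x}d\xi$ be real, smooth and supported in $[-4,4]$. For $m\in\{0,\lceil s\rceil\}$, put $b_m=\int(1+|\xi|)^m|\widehat G(\xi)|d\xi$. Independently for each $k$, draw $\xi_k$ from the density $(1+|\xi|)^m|\widehat G(\xi)|/b_m$ and an independent phase $\varphi_k$ that is uniform on $[0,2\pi]$. Let $\varrho$ be smooth, equal to one on $[-5,5]$ and supported in $[-6,6]$. Define
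$$A(y)=\sum_k\frac{\varrho(y/\eta-k)}{(1+|\xi_k|)^m}\cos\big(\xi_ky/\eta+\varphi_k+\arg\widehat G(\xi_k)\big),\qquad B(y')=\cos\big(\xi_{[y']}y'/\eta+\varphi_{[y']}\big).$$
Both functions are centred and local, and $|A^{(q)}|\le C\eta^{-q}$ for $q\le m$. Averaging over the phases and then over the frequencies gives
$$\mathbb E_0[A(y)B(y')]=\frac{\varrho(y/\eta-[y'])\,G((y-y')/\eta)}{2b_m}=\frac{G((y-y')/\eta)}{2b_m}.$$
Hence $G((y-y')/\eta)$ is a link times a factor at most $Cb_m$, and the link is smooth if $m=\lceil s\rceil$.

Use $m=\lceil s\rceil$ for $\psi(x)x^q$ and $m=0$ for the other two functions. The stated factors follow because $b_0$ is invariant under dilations of $G$. □

The last lemma is the usual moment-matching bound for normal mixtures; cp. Cai and Low (2011).

**Lemma B.3.** *Let $P_0$ and $P_1$ be laws on the ball of radius $R\le1$ in $\mathbb R^T$ that have the same moments up to order $L$. Their convolutions with $N(0,I_T)$ have total variation distance at most $CR^{L+1}$, where $C$ does not depend on $T$.*

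**Proof.** Let $\varphi$ be the standard normal density and $\Lambda=P_1-P_0$. By the Cauchy–Schwarz inequality,
$$\|\Lambda*\varphi\|_1^2\le\int\frac{(\Lambda*\varphi)^2}\varphi=\iint e^{\langle y,y'\rangle}\Lambda(dy)\Lambda(dy')\le4\sum_{q>L}\frac{R^{2q}}{q!}.$$
In the last step, the terms of order $q\le L$ in the exponential series integrate to zero. □
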